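\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,noend,ruled,noline]{algorithm2e}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\title{Proportional Lotteries over PROPm and Average-EFx\\ Allocations of Indivisible Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For additive valuations, allocations of indivisible goods that satisfy the relaxation of proportionality called PROPm, and even the stronger PROPavg, are known to be computable in polynomial time. We show that these guarantees can be met while every agent receives her \emph{full} proportional share in expectation. For any number $n$ of agents with integer-valued monotone subadditive valuations, we compute in polynomial time, using value queries, a lottery over at most $n$ PROPavg allocations that is exactly proportional in expectation. In pseudo-polynomial time, we can instead make every outcome simultaneously average-EFx, EF1 and $\frac12$-EFx, and also epistemic EFx if the valuations are additive. If some goods may stay unallocated, we can make every outcome EFx. The existence statements hold for real values as well.
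\end{abstract}

\section{Introduction}

When $n$ agents divide a set $M$ of indivisible goods, the most basic claim of an agent $i$ with valuation $v_i$ is to her \emph{proportional share} $v_i(M)/n$. One good and two agents are enough to make these claims incompatible. There are two standard responses to this difficulty.

The first is to forgive a shortfall that is small compared with the goods held by others. Let $X_k$ be the bundle of agent $k$, and let $m_i(X_k)$ be the value to agent $i$ of her least favorite good in it. An allocation is PROPm if each agent $i$ misses her share by at most $\max_{k\ne i}m_i(X_k)$. Baklanov \textit{et al.}~\cite{BGGS2} proved that, for additive valuations, such an allocation always exists and can be found in polynomial time. To describe stronger guarantees, say that an allocation is $\mathrm{AVG}(\beta)$ if every agent $i$ has
\begin{equation}\label{eq:avg}
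v_i(X_i)+\frac{\beta}{n}\sum_{k\neq i}m_i(X_k)\ \ge\ \frac{v_i(M)}{n}.
\end{equation}
The case $\beta=n/(n-1)$ is called PROPavg. It implies PROPm, and Kobayashi and Mahara~\cite{KM} achieved it in polynomial time for additive valuations. The case $\beta=1$ is \emph{average-EFx} (a-EFx), whose existence and computation were posed as problems in \cite{BGGS1,BGGS2}. The instance with a single good rules out every $\beta<1$.

The second response is to randomize. Call a lottery over allocations \emph{proportional} if the expected value of each agent is at least her proportional share. Handing all the goods to a uniformly random agent is proportional, so one also asks that each outcome be fair. For additive valuations there are proportional lotteries whose outcomes are envy-free up to one good~\cite{AFSV}, but this does not give PROPm. Suppose that two agents value three goods at $3$, $1$ and $1$, and a fair coin decides who gets the first two goods and who gets the third. The lottery is proportional and both outcomes are envy-free up to one good. Neither is PROPm, because $1+1<5/2$.

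This leads to two questions. Is there always a proportional lottery whose outcomes are all PROPm, and can it be found efficiently? How far can $\beta$ be lowered without giving up proportionality in expectation? We answer the first question affirmatively and show that the optimal value $\beta=1$ is attainable, in both cases for all monotone subadditive valuations.

\section{Related Work}

PROPm was introduced by Baklanov \textit{et al.}~\cite{BGGS1}. It lies between proportionality up to one good (PROP1), due to Conitzer \textit{et al.}~\cite{CFS}, and proportionality up to any good, which need not be attainable~\cite{AMS}. The theorems of \cite{BGGS2} and \cite{KM} concern a single allocation and make no promise about expected values.

Among relaxations of envy-freeness, envy-freeness up to one good (EF1) is always attainable by the envy-cycle elimination of Lipton \textit{et al.}~\cite{LMMS}. Envy-freeness up to any good (EFx)~\cite{CKMPSW} implies a-EFx. It is attainable for three additive agents~\cite{CGM} and, according to a recent preprint, for four~\cite{Four}. It can fail for submodular valuations~\cite{NoEFX}, and the general additive case is open. Chaudhury \textit{et al.}~\cite{CKMS} showed that EFx is attainable if a set of goods that nobody envies may be left unallocated. Caragiannis \textit{et al.}~\cite{CGRSV} introduced epistemic EFx, and Akrami \textit{et al.}~\cite{AFMMR} proved that a single allocation can be both epistemic EFx and EF1 when valuations are additive.

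Fairness both in expectation and in each outcome is known as ``best-of-both-worlds'' fairness. For additive valuations, Aziz \textit{et al.}~\cite{AFSV} combined envy-freeness in expectation with EF1. Babaioff \textit{et al.}~\cite{BEF} gave a proportional lottery whose outcomes are PROP1 and provide half of the maximin share. Babaioff and Frosh~\cite{BF} found a proportional lottery over epistemic EFx allocations for \emph{three} additive agents; its outcomes also provide $9/10$ of the maximin share. For subadditive valuations, Feldman \textit{et al.}~\cite{FMNP} combined $\frac12$-envy-freeness in expectation with EF1 and $\frac12$-EFx. For the same class, Kavitha \textit{et al.}~\cite{KPVVY} obtained \emph{half} of the proportional share in expectation, with outcomes that are EFx and leave fewer than $n$ goods unallocated.

Our algorithm borrows several ideas. Exchanging a bundle for a minimal envied set of unallocated goods is the basic step of \cite{CKMS}, and Kavitha \textit{et al.}~\cite{KPVVY} already exploited the freedom in choosing its recipient. The observation that an agent who rejects the bundles given to others has enough value left over is the classical lone-divider argument, which is combined with minimal bundles in \cite{AR,AFMMR}. As in those papers, we complete a partial allocation by envy-cycle elimination. Passing from weighted deterministic guarantees to a lottery is a standard use of the minimax theorem. Panchapakesan and Vaish~\cite{PV} give a related reduction for envy-freeness in expectation.

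\section{Our Results}

Throughout, there are $n\ge2$ agents, and an allocation distributes all the goods unless it is called partial. In statements about computation, the valuations are integer-valued and accessed by value queries, and $V=\max\{2,\max_i v_i(M)\}$. This covers additive valuations with rational values, after scaling.

Our first theorem adds exact proportionality in expectation to the guarantees of \cite{BGGS2} and \cite{KM}, and extends them beyond additive valuations.

\begin{theorem}\label{thm:poly}
Suppose that the valuations are monotone, subadditive and integer-valued, and let $q$ be a positive integer. A proportional lottery over at most $n$ allocations, each of which is $\mathrm{AVG}(1+1/q)$, can be computed in time polynomial in $n$, $|M|$, $\log V$ and $q$. In particular, taking $q=n-1$, a proportional lottery over PROPavg (and hence PROPm) allocations can be computed in polynomial time.
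\end{theorem}

Our second theorem reaches $\beta=1$ through a strictly stronger property, which we call \emph{residual proportionality}. Informally, each agent can set aside some agents toward whom she is EFx, together with their bundles, and she then holds an exact proportional share of what remains. Section~\ref{sec:prelim} has the formal definitions.

\begin{theorem}\label{thm:exact}
Suppose that the valuations are monotone and subadditive.
\begin{enumerate}
\item[(a)] There is a proportional lottery over at most $n$ allocations, each of which is residually proportional, a-EFx, EF1 and $\frac12$-EFx. If the valuations are additive, each is also epistemic EFx.
\item[(b)] There is a proportional lottery over at most $n$ partial allocations, each of which is EFx and leaves unallocated a set of goods that no agent envies.
\end{enumerate}
For integer-valued valuations, both lotteries can be computed in time polynomial in $n$, $|M|$ and $V$.
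\end{theorem}

The guarantee in expectation is optimal, as identical additive valuations show. Part (a) extends the compatibility of proportional lotteries with epistemic EFx from three agents~\cite{BF} to any number, though without the $9/10$ maximin guarantee of that paper. In part (b), shares are measured against all of $M$, including the unallocated goods. The procedure of \cite{CKMS} turns any EFx partial allocation into one with an unenvied set of fewer than $n$ unallocated goods, and it lowers nobody's value. Applying it to each outcome in (b) raises the factor $\frac12$ of \cite{KPVVY} to $1$.

Both theorems come from one algorithm. Given positive weights for the agents, it finds a fair allocation whose weighted welfare is at least the weighted sum of the proportional shares. The algorithm repeatedly takes away the bundle of the agent who is furthest below her share and auctions minimal sets of unallocated goods. The main step of the analysis shows that, if losing an auction would leave this agent too little, then letting her win it already meets the welfare target.

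\section{Preliminaries}\label{sec:prelim}

Let $N=\{1,\dots,n\}$ be the set of agents. Each valuation $v_i:2^M\to\mathbb R_{\ge0}$ has $v_i(\emptyset)=0$, is monotone, and is subadditive, meaning that $v_i(S\cup T)\le v_i(S)+v_i(T)$. We write $v_i(g)$ for $v_i(\{g\})$ and $S-g$ for $S\setminus\{g\}$. We let $m_i(S)=\min_{g\in S}v_i(g)$, with $m_i(\emptyset)=0$.

A \textbf{partial allocation} $X=(X_1,\dots,X_n)$ consists of disjoint, possibly empty, bundles. Its \textbf{pool} is $P=M\setminus\bigcup_kX_k$, and it is an \textbf{allocation} if $P=\emptyset$. Agent $i$ \textbf{envies} a set $S$ if $v_i(S)>v_i(X_i)$. She is \textbf{EFx toward} $S$ if $v_i(S-g)\le v_i(X_i)$ for all $g\in S$. We say that $X$ is
\begin{itemize}
\item \textbf{EFx} if every agent is EFx toward every bundle;
\item \textbf{$\frac12$-EFx} if $v_i(X_k-g)\le 2v_i(X_i)$ for all $i,k$ and all $g\in X_k$;
\item \textbf{EF1} if, for all $i,k$ with $X_k\neq\emptyset$, some $g\in X_k$ has $v_i(X_k-g)\le v_i(X_i)$;
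\item \textbf{epistemic EFx} if, for each $i$, the set $M\setminus X_i$ can be partitioned into $n-1$ bundles toward which $i$ is EFx.
\end{itemize}

An allocation $X$ is \textbf{residually proportional} if each agent $i$ has a set $K\subseteq N\setminus\{i\}$ such that she is EFx toward $X_k$ for all $k\in K$ and
\begin{equation}\label{eq:res}
v_i(X_i)\ \ge\ \frac{v_i(M)-\sum_{k\in K}v_i(X_k)}{n-|K|}.
\end{equation}
Proportional allocations have this property with $K=\emptyset$, and EFx allocations have it with $K=N\setminus\{i\}$.

\begin{observation}\label{obs:implies}
A residually proportional allocation is a-EFx. For additive valuations it is also epistemic EFx.
\end{observation}
\begin{proof}
Fix an agent $i$ and her set $K$. By subadditivity, $v_i(X_k)\le v_i(X_i)+m_i(X_k)$ for $k\in K$. Substituting this in \eqref{eq:res} gives $v_i(M)\le nv_i(X_i)+\sum_{k\in K}m_i(X_k)$, which implies \eqref{eq:avg} with $\beta=1$.

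Now let $v_i$ be additive and let $\ell=n-|K|-1$. If $\ell=0$, the other agents' bundles already form the required partition. Otherwise, by \eqref{eq:res}, the goods of the $\ell$ agents outside $K\cup\{i\}$ are worth at most $\ell\, v_i(X_i)$ to $i$. Repartition them into $\ell$ bundles by taking them in non-increasing order of $v_i$ and adding each to a currently least valuable bundle. A nonempty bundle was worth at most $v_i(X_i)$ just before it received its last good, and that good is its least valuable one. So $i$ is EFx toward these $\ell$ bundles, as well as toward those of $K$.
\end{proof}

An a-EFx allocation need not be residually proportional. If three additive agents all value five goods at $10,1,1,1,1$, then the allocation with bundle values $10$, $3$ and $1$ is an example.

Given weights $\lambda_1,\dots,\lambda_n>0$, define the \textbf{excess} of agent $i$ for a set $S$ as
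\[
e_i(S)=\lambda_i\bigl(n\,v_i(S)-v_i(M)\bigr).
\]
It is monotone in $S$, and it is nonnegative exactly when $S$ is worth at least her proportional share. By subadditivity,
\begin{equation}\label{eq:partition}
\sum_{k=1}^n e_i(S_k)\ \ge\ 0\qquad\text{for every partition $(S_1,\dots,S_n)$ of $M$.}
\end{equation}
Our task is to find, for any given weights, a fair allocation $Y$ with $\sum_i e_i(Y_i)\ge0$. Subsection~\ref{sec:lottery} turns this into a lottery.

\section{Weighted Allocation Algorithm}

The algorithm takes the weights and a precision $\delta\in[0,1]$, which determines a rounding map $\rho$.

In \textbf{exact mode}, $\delta=0$ and $\rho(x)=x$. In \textbf{rounded mode}, $\delta>0$, and the weights and values are integers, so all excesses are integers. Let $a_0=1$ and $a_{r+1}=\lfloor(1+\delta)a_r\rfloor+1$. For an integer $x<0$ we set $\rho(x)=-a_r$, where $a_r\le -x<a_{r+1}$. For $x\ge0$ we set $\rho(x)=+\infty$. In both modes $\rho(x)\ge x$, and
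\begin{align}
x\le y\le\rho(x)\ &\Longrightarrow\ \rho(y)=\rho(x),\label{eq:rho1}\\
x<0\ &\Longrightarrow\ (1+\delta)\rho(x)\le x\le\rho(x)<0.\label{eq:rho2}
\end{align}

\subsection*{Stage 1: building a partial allocation}

The algorithm maintains a partial allocation $X$, and $P$ always denotes its current pool. For each agent $i$ it stores a \textbf{record} $x_i$, which defines her \textbf{threshold} $t_i=\rho(x_i)$. The record equals $e_i(X_i)$, except that an agent whose bundle is taken away by the subroutine below keeps her old record. We write $W=\sum_i x_i$.

Agent $i$ \textbf{wants} a set $S$ if $e_i(S)>t_i$. In exact mode, outside the subroutine, this is the same as envying $S$. A \textbf{minimal wanted set} is a set that some agent wants and that has no proper subset wanted by any agent. To \textbf{assign} a set $Z\subseteq P$ to agent $k$ is to put $X_k\leftarrow Z$ and $x_k\leftarrow e_k(Z)$, so that her previous bundle returns to the pool. Finally, agent $i$ is \textbf{content} if
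\[
\Psi_i:=\sum_{k\in N}\max\{e_i(X_k),\,t_i\}\ \ge\ 0 .
\]
Stage 1, the loop of Algorithm~\ref{alg:main}, runs until $W\ge0$, every agent is content, and nobody wants the pool.

\subsection*{Stage 2: handing out the pool}

The remaining goods are distributed by envy-cycle elimination~\cite{LMMS}, using the true valuations. While the pool is nonempty, we pass bundles along cycles of envy until no cycle remains, and then add one pool good to a bundle that nobody envies. No agent's value decreases during this stage.

\begin{algorithm}[ht]
\DontPrintSemicolon
$X_i\leftarrow\emptyset$ and $x_i\leftarrow e_i(\emptyset)$ for all $i\in N$\;
\While{$W<0$, or some agent is not content, or some agent wants $P$}{
  \lIf{$W<0$}{\textsc{Improve}$(j)$ for an agent $j$ with the smallest record}
  \lElseIf{some agent $j$ is not content}{\textsc{Improve}$(j)$}
  \lElse{assign a minimal wanted set $Z\subseteq P$ to an agent who wants it}
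}
Complete $X$ by envy-cycle elimination and output the result\;
\caption{Weighted Allocation Algorithm}\label{alg:main}
\end{algorithm}

\subsection{The \textsc{Improve} subroutine}

The subroutine puts the bundle of agent $j$ in the pool and then hands out minimal wanted sets until $j$ receives one. In each round, one of three cases occurs.

\textbf{Case 1 (priority).} Agent $j$ wants the chosen set $Z$, and assigning it to her would leave $W\ge0$. She receives it.

\textbf{Case 2 (auction).} Otherwise $Z$ goes to an agent who has the largest excess for it among those who want it. This agent may be $j$.

\textbf{Case 3 (early exit).} Nobody wants the pool, so there is no set to choose. Agent $j$ takes the whole pool. If the total excess is negative, the agents with the lowest threshold exchange their bundles so as to maximize it. The whole algorithm then stops. We will see that this case arises only in rounded mode.

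\begin{algorithm}[ht]
\DontPrintSemicolon
$X_j\leftarrow\emptyset$, leaving $x_j$ and $t_j$ unchanged\;
\While{some agent wants $P$}{
  Let $Z\subseteq P$ be a minimal wanted set\;
  \lIf{$j$ wants $Z$ and $e_j(Z)+\sum_{u\ne j}x_u\ge0$}{$k\leftarrow j$}
  \lElse{$k\leftarrow$ an agent with the largest $e_k(Z)$ among those who want $Z$}
  Assign $Z$ to $k$\;
  \lIf{$k=j$}{return to Algorithm~\ref{alg:main}}
}
$X_j\leftarrow P$, leaving all records unchanged, and $C\leftarrow\{i\in N: x_i\le t_j\}$\;
\If{$\sum_{i\in N}e_i(X_i)<0$}{
  Permute the bundles of the agents in $C$ so as to maximize $\sum_{i\in C}e_i(X_i)$\;
}
Output the allocation and stop Algorithm~\ref{alg:main}\;
\caption{\textsc{Improve}$(j)$}\label{alg:improve}
\end{algorithm}

\section{Correctness of the Algorithm}

A set is only ever assigned to an agent who wants it. Her new record therefore exceeds her old threshold, so both her record and her threshold strictly increase. Nothing else changes a record. It follows that $W$ never decreases, that nobody ever wants the empty set, and that there are at most $n2^{|M|}$ assignments. Each iteration of either loop makes an assignment or stops the algorithm, so the algorithm terminates.

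We first analyze the subroutine, then the fairness of the output, and finally the lottery.

\subsection{Correctness of \textsc{Improve}}

A \textbf{deficit call} is a call to \textsc{Improve} that begins with $W<0$. A \textbf{checkpoint} of a call is a moment at which its while-condition is tested.

\begin{lemma}\label{lem:inv}
The following hold during Stage 1, up to the start of an early exit.
\begin{enumerate}
\item[(a)] No agent wants a proper subset of any bundle $X_k$.
\item[(b)] At each checkpoint of a deficit call, $e_i(X_k)\le\max\{x_k,t_i\}$ for all $i,k\in N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each nonempty bundle was a minimal wanted set when it was assigned, and thresholds never decrease. This gives (a).

For (b), every assignment made so far was made by auction. Indeed, an assignment outside the subroutine requires $W\ge0$, and a priority assignment ends its call with $W\ge0$, so no deficit call can follow either one. If $i$ does not want $X_k$, then $e_i(X_k)\le t_i$. If she does, then $X_k$ is nonempty, and she also wanted it when it was auctioned. Hence $e_i(X_k)\le e_k(X_k)=x_k$.
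\end{proof}

The next lemma is the main step. It shows that the other agents cannot use up the value that $j$ needs from the pool.

\begin{lemma}\label{lem:pool}
Consider a call \textsc{Improve}$(j)$, and let $t$ be the threshold of $j$ at its start.
\begin{enumerate}
\item[(a)] If it is not a deficit call, then $e_j(P)>t$ at each checkpoint.
\item[(b)] If it is a deficit call, then $t<0$. Moreover, with $\eta=\delta|t|$, at each checkpoint we have $x_k\ge x_j\ge t-\eta$ for all $k$, and $e_j(P)>t-n\eta$.
\end{enumerate}
In particular, an early exit can occur only in a deficit call in rounded mode.
\end{lemma}
\begin{proof}
Agent $j$ either has a negative record or is not content, so $t$ is finite. Her own term in $\Psi_j$ equals $t$ both before and after her bundle is emptied. At a checkpoint, the pool and the $n-1$ other bundles partition $M$, so \eqref{eq:partition} gives
\begin{equation}\label{eq:poolbound}
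e_j(P)\ \ge\ -\sum_{k\ne j}e_j(X_k)\ \ge\ t-\Psi_j .
\end{equation}
If a set that $j$ does not want is assigned to an agent $k\ne j$, the $k$th term of $\Psi_j$ becomes $t$, its least possible value. Such an assignment does not increase $\Psi_j$.

(a) Here $j$ is not content, so initially $\Psi_j<0$. If she wants the chosen set $Z$, then $e_j(Z)+\sum_{u\ne j}x_u>W\ge0$, so she receives it by priority and the call ends. Thus $\Psi_j<0$ at every checkpoint, and \eqref{eq:poolbound} gives the claim.

(b) Since $x_j$ is the smallest record and $W<0$, we have $x_j<0$. By \eqref{eq:rho2}, $t<0$ and $x_j\ge t-\eta$. The record of $j$ is the same at all checkpoints and the other records only increase, so $x_k\ge x_j\ge t-\eta$ throughout. Combining this with Lemma~\ref{lem:inv}(b), at every checkpoint we have
\begin{equation}\label{eq:term}
\max\{e_j(X_k),\,t\}\ \le\ x_k+\eta\qquad\text{for all }k\in N.
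\end{equation}
By \eqref{eq:poolbound}, it suffices to show that $\Psi_j<n\eta$ at every checkpoint. At the first one, \eqref{eq:term} gives $\Psi_j\le W+n\eta<n\eta$.

Between checkpoints, $\Psi_j$ can increase only if $j$ wants $Z$ and it is assigned to some $k\ne j$. In that case the priority test failed, so $e_j(Z)+\sum_{u\ne j}x_u<0$, where the records are those just before the assignment. Using $t\le x_k+\eta$ and \eqref{eq:term}, the new value of $\Psi_j$ is
\[
t+e_j(Z)+\sum_{u\ne j,k}\max\{e_j(X_u),t\}
\ \le\ (x_k+\eta)+e_j(Z)+\sum_{u\ne j,k}(x_u+\eta)
\ <\ (n-1)\eta\ \le\ n\eta .
\]
This proves (b).

In case (a), and in case (b) with $\delta=0$, agent $j$ wants the pool at every checkpoint, so there is no early exit.
\end{proof}

\subsection{The output is fair to every agent}

Call a real number $s$ a \textbf{certified level} of agent $i$ in an allocation $Y$ if there is a set $K\subseteq N\setminus\{i\}$ of agents with nonempty bundles such that
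\begin{equation}\label{eq:cert}
e_i(Y_k-g)\le s\quad\text{for all }k\in K,\ g\in Y_k,
\qquad\text{and}\qquad
(n-|K|)\,s+\sum_{k\in K}e_i(Y_k)\ge0 .
\end{equation}

\begin{observation}\label{obs:cert}
Let $s$ be a certified level of agent $i$ in $Y$. If $e_i(Y_i)=s$, then $Y$ meets the condition of residual proportionality for $i$. If $e_i(Y_i)\ge\beta s$ with $\beta\ge1$, then $Y$ satisfies \eqref{eq:avg} for $i$.
\end{observation}
\begin{proof}
If $s=e_i(Y_i)$, the first part of \eqref{eq:cert} says that $i$ is EFx toward the bundles of $K$. The second part, divided by $n\lambda_i$, is \eqref{eq:res}.

For the second claim, removing the least valuable good of $Y_k$ and using subadditivity gives $e_i(Y_k)\le s+n\lambda_i m_i(Y_k)$ for $k\in K$. Then \eqref{eq:cert} yields $s\ge-\lambda_i\sum_{k\ne i}m_i(Y_k)$. Hence $e_i(Y_i)\ge-\beta\lambda_i\sum_{k\ne i}m_i(Y_k)$, and dividing by $n\lambda_i$ gives \eqref{eq:avg}.
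\end{proof}

An agent with $e_i(Y_i)\ge0$ has her proportional share and meets both conditions. So we need certified levels only for agents with negative excess. We treat the two ways in which the algorithm can end separately.

\begin{lemma}\label{lem:normal}
Suppose that the algorithm reaches Stage 2 with a partial allocation $X$ and pool $P$, and outputs $Y$. Then $\sum_ie_i(Y_i)\ge\sum_ie_i(X_i)\ge0$, and $Y$ is $\mathrm{AVG}(1+\delta)$. In exact mode, moreover, $X$ is EFx, nobody envies $P$ in $X$, and $Y$ is residually proportional, EF1 and $\frac12$-EFx.
\end{lemma}
\begin{proof}
Let $x_i=e_i(X_i)$ and $t_i$ be the records and thresholds at the end of Stage 1, and let $y_i=e_i(Y_i)$. The first claim holds because $W\ge0$ and $y_i\ge x_i$.

Let $B_k\supseteq X_k$ be the bundle of $Y$ that grew out of $X_k$, whoever holds it in the end. If $B_k\ne X_k$, let $g_k\in P$ be the last good added to it. Nobody envied $B_k-g_k$ at that time, and values did not decrease afterwards. Therefore
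\begin{equation}\label{eq:grown}
B_k\ne X_k\ \Longrightarrow\ v_i(X_k)\le v_i(B_k-g_k)\le v_i(Y_i)\quad\text{for all }i\in N.
\end{equation}

Fix an agent $i$ with $y_i<0$. Then $x_i<0$, so $s=\max\{t_i,y_i\}$ is negative and $y_i\ge(1+\delta)s$, by \eqref{eq:rho2}. We claim that $s$ is a certified level. Let $J=\{k:e_i(X_k)>s\}$. For $k\in J$ we have $v_i(X_k)>v_i(Y_i)$. So $B_k=X_k$ by \eqref{eq:grown}, and this bundle is nonempty and is not held by $i$ in $Y$. Lemma~\ref{lem:inv}(a) gives $e_i(B_k-g)\le t_i\le s$ for all $g\in B_k$. Since $i$ was content,
\[
0\ \le\ \sum_{k\in N}\max\{e_i(X_k),s\}\ =\ (n-|J|)\,s+\sum_{k\in J}e_i(B_k).
\]
Thus \eqref{eq:cert} holds when $K$ is the set of agents holding the bundles $B_k$, $k\in J$. By Observation~\ref{obs:cert}, $Y$ is $\mathrm{AVG}(1+\delta)$.

In exact mode $t_i=x_i\le y_i$, so $s=y_i$ and $Y$ is residually proportional. Also, wanting coincides with envy at the end of Stage 1. So $X$ is EFx by Lemma~\ref{lem:inv}(a), and nobody envies $P$. Now take any $i$ and $k$. If $B_k=X_k$, then $i$ is still EFx toward $B_k$ in $Y$. Otherwise \eqref{eq:grown} gives the EF1 condition, and
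\[
v_i(B_k)\le v_i(B_k-g_k)+v_i(g_k)\le v_i(Y_i)+v_i(P)\le 2v_i(Y_i).
\]
Hence $Y$ is EF1 and $\frac12$-EFx.
\end{proof}

The early exit is what allows us to round the thresholds and still meet the welfare target exactly.

\begin{lemma}\label{lem:early}
If the algorithm outputs $Y$ through an early exit, then $\sum_ie_i(Y_i)\ge0$ and $Y$ is $\mathrm{AVG}(1+2n\delta)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:pool}, the exit occurs in a deficit call \textsc{Improve}$(j)$. Let $t=t_j<0$ and $\eta=\delta|t|$. Let $X$ be the allocation just after $j$ takes the pool, and let $y_i=e_i(Y_i)$. Nobody wants $X_j$, and $e_j(X_j)>t-n\eta$.

The set $C$ contains $j$. Every $i\in C$ has $x_j\le x_i\le t$, and hence $t_i=t$ by \eqref{eq:rho1}. Every $u\notin C$ has $x_u>t$. Applying Lemma~\ref{lem:inv}(b) at the last checkpoint for $u\ne j$, and the fact that $X_j$ is unwanted for $u=j$, we obtain for every $i\in C$ that
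\begin{equation}\label{eq:C}
e_i(X_u)\le x_u\quad\text{if }u\notin C,\qquad\qquad e_i(X_u)\le t\quad\text{if }u\in C.
\end{equation}

We first show that $\sum_iy_i\ge0$, and that $y_i\ge t-2n\eta$ for all $i\in C$. If $\sum_ie_i(X_i)\ge0$, then $Y=X$ and the lower bounds follow from Lemma~\ref{lem:pool}(b). Suppose instead that $\sum_ie_i(X_i)<0$. The agents outside $C$ keep their bundles, and their total excess is $\sigma=\sum_{u\notin C}x_u$. By \eqref{eq:partition} and \eqref{eq:C}, each $i\in C$ has $\sum_{u\in C}e_i(X_u)\ge-\sigma$. A uniformly random permutation of the bundles of $C$ therefore gives the agents of $C$ an expected total excess of at least $-\sigma$. The best permutation does at least as well, so $\sum_iy_i\ge0$. Next, Lemma~\ref{lem:pool}(b) gives
\[
0\ >\ \sigma+e_j(X_j)+\sum_{u\in C\setminus\{j\}}x_u\ \ge\ \sigma+|C|\,t-2n\eta .
\]
Using \eqref{eq:partition} and \eqref{eq:C} once more, for all $i,u\in C$ we get
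\[
e_i(X_u)\ \ge\ -\sum_{u'\ne u}e_i(X_{u'})\ \ge\ -\sigma-(|C|-1)\,t\ >\ t-2n\eta .
\]
So $y_i\ge t-2n\eta$ for all $i\in C$, whichever permutation is used.

Now fix any agent $i$ with $y_i<0$. We have $t_i<0$ and $y_i\ge(1+2n\delta)t_i$. For $i\in C$ this was just shown, and for $i\notin C$ it follows from $y_i=x_i$ and \eqref{eq:rho2}. Let $K$ be the set of agents whose bundles in $Y$ are wanted by $i$. Then $i\notin K$, by \eqref{eq:C} if $i\in C$ and by $y_i=x_i\le t_i$ otherwise. The bundles of $K$ are nonempty and differ from $X_j$, so Lemma~\ref{lem:inv}(a) applies to them. Finally,
\[
(n-|K|)\,t_i+\sum_{k\in K}e_i(Y_k)\ \ge\ \sum_{k\in N}e_i(Y_k)\ \ge\ 0
\]
by \eqref{eq:partition}. Hence $t_i$ is a certified level, and Observation~\ref{obs:cert} completes the proof.
\end{proof}

\subsection{From weights to a proportional lottery}\label{sec:lottery}

For a partial allocation $X$, let $b(X)\in\mathbb R^n$ have coordinates $b_i(X)=nv_i(X_i)-v_i(M)$. Then $\sum_ie_i(X_i)=\lambda\cdot b(X)$, and a lottery is proportional exactly when the expectation of $b$ is nonnegative in every coordinate.

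\begin{lemma}\label{lem:minimax}
Let $\mathcal F$ be a set of partial allocations. Suppose that for every $\lambda\in\mathbb R^n_{>0}$ some $X\in\mathcal F$ has $\lambda\cdot b(X)\ge0$. Then there is a proportional lottery over at most $n$ members of $\mathcal F$.
\end{lemma}
\begin{proof}
Consider the linear program
\begin{equation}\label{eq:lp}
\max\ z\quad\text{subject to}\quad \sum_{X\in\mathcal F}p_X\,b_i(X)\ge z\ \ (i\in N),\qquad \sum_{X\in\mathcal F}p_X=1,\qquad p\ge0 .
\end{equation}
By the minimax theorem, its value is the minimum of $\max_{X\in\mathcal F}\lambda\cdot b(X)$ over all probability vectors $\lambda$. Since $\mathcal F$ is finite, this function of $\lambda$ is continuous. It is nonnegative on positive vectors, and hence on the whole simplex. So every optimal solution is a proportional lottery. At an optimal vertex, at least $|\mathcal F|+1$ constraints are tight. Only $n+1$ constraints are not of the form $p_X\ge0$, so at most $n$ of the $p_X$ are positive.
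\end{proof}

\begin{proof}[Proof of the existence claims in Theorem~\ref{thm:exact}]
Run the algorithm in exact mode with any positive weights. By Lemma~\ref{lem:pool} it reaches Stage 2. By Lemma~\ref{lem:normal} and Observation~\ref{obs:implies}, the partial allocation $X$ at the end of Stage 1 has the properties in (b), the output $Y$ has the properties in (a), and $\lambda\cdot b(Y)\ge\lambda\cdot b(X)\ge0$. Now apply Lemma~\ref{lem:minimax} to the set of all allocations with the properties in (a), and to the set of all partial allocations with the properties in (b).
\end{proof}

\section{Running Time}

Assume now that the valuations are integer-valued. We bound the cost of one run of Algorithm~\ref{alg:main}, and then the number of runs needed to construct the lottery.

Let the weights be positive integers, each at most $\Lambda$. In exact mode, every assignment increases the recipient's recorded value by at least $1$, so there are at most $nV$ assignments. In rounded mode, every assignment increases the recipient's threshold. A threshold is either $+\infty$ or $-a_r$ with $(1+\delta)^r\le a_r\le\Lambda V$, so there are $O(n\delta^{-1}\log(\Lambda V))$ assignments.

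To find a minimal wanted set, start from $P$ and scan its goods once, deleting a good whenever the remaining set is still wanted by someone. By monotonicity the result is minimal, and the scan takes $O(n|M|)$ value queries. Testing whether all agents are content takes $O(n^2)$ queries. An early exit needs one maximum-weight perfect matching, and envy-cycle elimination takes polynomial time~\cite{LMMS}. One run therefore takes time polynomial in $n$, $|M|$, $\log\Lambda$ and $V$ in exact mode. In rounded mode, with $1/\delta$ an integer, it takes time polynomial in $n$, $|M|$, $\log\Lambda$, $\log V$ and $1/\delta$.

We use the ellipsoid method in the following form~\cite[Chapter~6]{GLS}. Suppose that a polyhedron in $\mathbb R^n$ is defined by inequalities of encoding length at most $\varphi$ each, and is given by a separation oracle. Then a deterministic algorithm, which knows only $n$, $\varphi$ and the oracle's answers, decides whether the polyhedron is empty. If the oracle answers with defining inequalities, the number of steps and the encoding lengths of the queries are polynomial in $n$ and $\varphi$.

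\begin{proof}[Proof of Theorem~\ref{thm:poly} and of the time bound in Theorem~\ref{thm:exact}]
For Theorem~\ref{thm:poly}, let $\mathcal F$ be the set of $\mathrm{AVG}(1+1/q)$ allocations, and use rounded mode with $\delta=1/(2nq)$. By Lemmas~\ref{lem:normal} and~\ref{lem:early}, for any positive integer weights the algorithm returns some $Y\in\mathcal F$ with $\lambda\cdot b(Y)\ge0$. For $\mathcal G\subseteq\mathcal F$, define
\[
Q(\mathcal G)=\{\lambda\in\mathbb R^n:\ \lambda_i\ge1\text{ for all }i\in N,\quad \lambda\cdot b(Y)\le-1\text{ for all }Y\in\mathcal G\}.
\]
Each of these inequalities has encoding length $O(n\log(nV))$.

Given any rational $\lambda$, we can find an inequality of $Q(\mathcal F)$ that it violates. If some $\lambda_i<1$, we return $\lambda_i\ge1$. Otherwise we scale $\lambda$ to an integer vector, run Algorithm~\ref{alg:main}, and return the inequality of its output. With this oracle, the ellipsoid method declares $Q(\mathcal F)$ empty after polynomially many calls, in each of which $\log\Lambda$ is polynomial in $n$ and $\log V$.

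Let $\mathcal G$ be the set of allocations returned in these calls. Every answer given is also a valid answer for $Q(\mathcal G)$, so the same run shows that $Q(\mathcal G)$ is empty. If some positive $\lambda$ had $\lambda\cdot b(Y)<0$ for all $Y\in\mathcal G$, a large multiple of it would lie in $Q(\mathcal G)$. Hence $\mathcal G$ satisfies the hypothesis of Lemma~\ref{lem:minimax}. The program \eqref{eq:lp} for $\mathcal G$ has polynomial size, and an optimal vertex, which can be found in polynomial time, is the required lottery.

For Theorem~\ref{thm:exact}, repeat this argument in exact mode, with $\mathcal F$ defined by the properties in (a) or in (b). For (b), the oracle uses the partial allocation at the end of Stage 1.
\end{proof}

\section{Conclusion}

For monotone subadditive valuations, PROPm and its strengthenings up to a-EFx can be guaranteed in every outcome of a lottery that gives each agent her full proportional share in expectation. Some computational questions remain. We obtain $\mathrm{AVG}(1+1/q)$ in time polynomial in $q$ and the input size, but a-EFx itself, and its combination with EF1, only in pseudo-polynomial time. Also, the number of steps in Theorem~\ref{thm:poly} depends on the bit length of the values, which is not so for the single allocation computed in \cite{BGGS2}. Finally, we do not know whether, for additive valuations, a lottery over PROPm allocations can always be made envy-free in expectation.

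\end{document}
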